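# Sharp Limits on Controlling Dispersion with Discrete Order Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Order statistics of $D$ i.i.d. counts give tractable likelihoods for underdispersed data, with the order $D$ read as a control on dispersion. This reading has been justified for the median, at fixed $D$, in the limit of an infinite parent mean. We determine how far it extends for a Poisson parent, or a negative binomial parent with fixed probability parameter, as the parent variance $v$ grows. One more draw lowers the index of dispersion at every rank until $D\sim2\pi^3v/\log v$, where the first counterexample appears. For the minimum and maximum, the first counterexample appears at $\log D\sim\pi^4v/(2\log^2v)$. For the median and large $v$, dispersion decreases over all odd orders unless the parent mean lies in one of a sequence of short intervals. We find their asymptotic lengths and show that failures in them begin at $D\sim2\pi v\log v$. Finally, we hold fixed the mean of the order statistic instead. Each added draw then makes the distribution smaller in convex order, at every mean, order and rank.

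## 1 Introduction

Sheppard (1898) taught statisticians that rounding a smooth variable to the integers adds about $1/12$ to its variance. The error in this rule is an oscillating term, typically tiny once the variable is spread over several integers (Janson, 2006). It is therefore natural to study the dispersion of large counts through a continuous approximation. But when two count distributions are nearly equal, even a tiny oscillation can decide which is more dispersed.

Such comparisons are central to the models of Lederman and Schein (2025), where a count is the $r$th smallest of $D$ i.i.d. Poisson or negative binomial draws. Poisson order statistics are underdispersed (Badiella et al., 2023), and Lederman and Schein treat $D$ as a "pseudo-index" of dispersion. Their case studies infer $D$ and read larger values as evidence of greater regularity. They prove that the dispersion of the median is monotone in $D$ after the parent mean is sent to infinity. For the minimum and maximum they give numerical evidence, noting exceptions at parent means below 5.

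This paper finds the largest range of orders to which that result extends. Write $v$ for the parent variance. As $v\to\infty$, with the negative binomial probability parameter fixed, monotonicity first fails at the following orders.

| Comparison | First failure |
|---|---|
| Any rank, one more draw | $D\sim 2\pi^3v/\log v$ |
| Minimum or maximum | $\log D\sim \pi^4v/(2\log^2v)$ |
| Median over odd orders, worst parent means | $D\sim2\pi v\log v$ |
| Median over odd orders, outside short intervals of parent means | never |

Each finite threshold consists of a monotonicity theorem and a matching family of counterexamples. At the first two, the order statistic is still spread over a diverging number of integers, so its limit distribution gives no sign of the failure.

The main tool is an expansion for the change in dispersion caused by one draw, valid across central, intermediate and extreme ranks. It separates a smooth drift, which lowers dispersion, from a lattice term of either sign. The median needs its own argument, because it adds two draws at a time and their lattice terms nearly cancel.

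We then show that the failures disappear if the parent is adjusted to keep the mean of the observation fixed. Under that comparison $D$ is an exact index of dispersion, with no asymptotics, and we classify the pairs of ranks and orders that are ordered at every mean.

## 2 Preliminaries

The *parent* is either Poisson with mean $\mu$, or negative binomial with PMF
$$f(k)=\frac{\Gamma(\alpha+k)}{\Gamma(\alpha)\,k!}\,p^\alpha q^k,\qquad q=1-p .$$
Throughout, $p\in(0,1)$ is fixed and we index the parent by its mean $\mu$. Its variance is $v=\mu$ or $v=\mu/p$, respectively, and its CDF is $F$.

We replace the rank $r$ and order $D$ by $a=r$ and $b=D-r+1$. The order statistic $Y_{a,b}$ then has CDF $I_{a,b}(F(k))$, where $I_{a,b}$ is the $\mathrm{Beta}(a,b)$ CDF. Its index of dispersion is
$$\delta_{a,b}=\mathrm{Var}(Y_{a,b})/\mathbb E[Y_{a,b}].$$
A draw can be added by an *up-step* $(a,b)\to(a+1,b)$, which raises the rank, or by a *down-step* $(a,b)\to(a,b+1)$, which keeps it. The maximum has $b=1$ and takes up-steps. The minimum has $a=1$ and takes down-steps. The median has $a=b$ and takes one of each.

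We write $\Phi$ and $\phi$ for the standard normal CDF and density, and $U_{a,b}$ for the standard normal order statistic.

## 3 Dispersion Thresholds for a Fixed Parent

Let $H_{\rm all}(\mu)$ be the smallest order from which some step, at some rank, fails to strictly lower dispersion. Define $H_{\min}$ and $H_{\max}$ in the same way for the minimum and maximum alone. Let $H_{\rm med}$ be the smallest odd $D$ for which the median of $D+2$ draws is at least as dispersed as the median of $D$ draws. Each is $\infty$ if no failure occurs. Proofs for this section are in Appendix A.

**Theorem 3.1 (Threshold over all ranks).** As $\mu\to\infty$,
$$H_{\rm all}(\mu)\sim\frac{2\pi^3v}{\log v}.$$

The counterexamples use ranks near the middle, chosen so that the center of the distribution sits unfavorably between two integers. The extremes remain monotone for much longer.

**Theorem 3.2 (Threshold for the minimum and maximum).** As $\mu\to\infty$,
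$$\log H_{\min}(\mu)\sim\log H_{\max}(\mu)\sim\frac{\pi^4v}{2\log^2v}.$$

For moderate $\mu$, failure need not require a huge order. With a Poisson parent of mean 6, summing $P(Y>k)=(1-F(k))^D$ shows that the minimum has dispersion about $0.415$ at $D=100$ and $0.456$ at $D=200$.

For the median, the answer depends on how closely the parent CDF approaches $1/2$ at an integer, and from which side. Let $k_0$ be an integer minimizing $|2F(k)-1|$, and put
$$T(\mu)=8\mu\sqrt{v\log v}\,\big(2F(k_0)-1\big).$$

**Theorem 3.3 (Monotonicity of the median over all orders).** Fix $\varepsilon\in(0,1)$. For all sufficiently large $\mu$:

1. If $T\le0$ or $T\ge1+\varepsilon$, then $H_{\rm med}=\infty$.
2. If $0<T\le1-\varepsilon$, then $H_{\rm med}<\infty$.
3. In all cases, $H_{\rm med}\ge(1-\varepsilon)\,2\pi v\log v$.

Moreover, $H_{\rm med}\sim2\pi v\log v$ if $\mu\to\infty$ with $T$ in a compact subset of $(0,1)$.

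**Remark 3.1 (Exceptional Poisson means).** Let $\mu_k$ be the Poisson mean at which $F(k)=1/2$. Near $\mu_k$ we have $\partial_\mu F(k)=-f(k)\sim-(2\pi k)^{-1/2}$. The condition $0<T<1$ therefore describes an interval just to the left of $\mu_k$, of length
$$(1+o(1))\,\frac{\sqrt{2\pi}}{16\,k\sqrt{\log k}}.$$
The exceptional means have density zero, but they are unbounded. No condition of the form $\mu>\mu_0$ makes the median monotone over all orders.

We now state the expansion behind the first two theorems. Extend $F$ to $(-1,\infty)$ through the incomplete gamma or beta function, and let $\psi=\operatorname{logit}F$. Let $L$ be the logit of a $\mathrm{Beta}(a,b)$ variable, with mean $s$ and standard deviation $\rho$. Then $Y_{a,b}$ has the law of $\lceil\psi^{-1}(L)\rceil$. Its approximate center and scale are
$$x=\psi^{-1}(s),\qquad \sigma=\rho/\psi'(x).$$
Let $\chi$ be the characteristic function of $(L-s)/\rho$.

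**Proposition 3.1 (Sign of a single step).** Let $\mu\to\infty$, and let $(a,b)$ vary so that $D\to\infty$, $s=o(v)$ and $\sigma\to\infty$. Then $\delta_{a+1,b}-\delta_{a,b}$ is a positive multiple of
$$4\operatorname{Im}\!\big[e^{2\pi ix}\chi'(2\pi\sigma)\big]+o\big(|\chi'(2\pi\sigma)|\big)-\Delta,$$
where eventually $\Delta>0$ and
$$\Delta\asymp\frac{\rho}{1+|s|}+\frac1{a\rho}.$$
The same holds for $\delta_{a,b+1}-\delta_{a,b}$, with the first term negated and $1/(b\rho)$ in place of $1/(a\rho)$.

For central ranks, $\chi$ has Gaussian decay in the relevant range. For extreme ranks it has only exponential decay. Balancing each against the drift $\Delta$ gives the two thresholds.

## 4 An Exact Index of Dispersion for a Fixed Mean

Adding a draw from a fixed parent both concentrates the distribution and moves it relative to the integers. To isolate the first effect, note that $\mathbb E[Y_{a,b}]$ increases continuously and strictly from $0$ to $\infty$ with $\mu$. For each $m>0$, let $Y_{a,b}[m]$ be the order statistic whose parent is chosen to give it mean $m$.

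Write $Y'\le_{\rm cx}Y$ if $\mathbb E[g(Y')]\le\mathbb E[g(Y)]$ for every convex $g$. Proofs for this section are in Appendix B.

**Theorem 4.1 (Convex ordering at every mean).** For either parent,
$$Y_{a',b'}[m]\le_{\rm cx}Y_{a,b}[m]\ \text{ for all }m>0\quad\Longleftrightarrow\quad a'\ge a\ \text{ and }\ b'\ge b .$$
When this holds and $(a',b')\neq(a,b)$, the index of dispersion is strictly smaller at every $m$.

Thus the minimum, median and maximum each become strictly less dispersed with $D$ at any fixed mean, including means near zero. Taking $(a,b)=(1,1)$ recovers the underdispersion of Poisson order statistics. It also shows that negative binomial order statistics with $D\ge2$ have dispersion below $1/p$ for every $\alpha$.

The same argument applies to a Gaussian parent. This gives the limiting statement that Lederman and Schein leave unproved for the minimum and maximum, and it handles bounded orders in Section 3.

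**Proposition 4.1 (Decreasing limiting dispersion at every rank).** For fixed $(a,b)$, $(\mu/v)\,\delta_{a,b}\to\mathrm{Var}(U_{a,b})$ as $\mu\to\infty$. The limit is strictly decreasing in both $a$ and $b$.

## 5 Discussion

For large counts, the order controls dispersion well beyond the values $D\le9$ used in the case studies of Lederman and Schein (2025). Our thresholds are first-order asymptotics, and we give no explicit $\mu$ beyond which they are accurate. Theorem 4.1 has no such restriction, but it compares models at equal means, whereas the conjugate updates for these models act on the parent's parameter.

The closest result to Section 3 is Corollary 3.2 of Lederman and Schein, with its negative binomial counterpart. Both rest on the monotonicity of Gaussian median variances (Lin and Huang, 1989). Oscillations of discrete maxima for a fixed parent go back to Anderson (1970); see also Ottolini (2020). Anderson et al. (1997) recover a Gumbel limit when the Poisson mean grows fast enough with the sample size. Our Fourier treatment of rounding follows Janson (2006). These works describe limit laws and their moments. The thresholds here depend on a finer quantity, the sign of the difference between consecutive orders.

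The crossing argument in Section 4 belongs to the comparison of experiments in the sense of Lehmann (1988). Di Tillio et al. (2021, 2026) develop such comparisons for order statistics under log-supermodularity conditions. Lemma B.1 is a reduction of that kind, and we claim no priority for it or for its Gaussian consequence. What we add there is the verification for the two count parents and the classification at equal means. Carlton and McVinish (2026) prove an analogous convex ordering for the mean-parametrized Conway–Maxwell–Poisson family.

## A Proofs for Section 3

We argue along arbitrary sequences with $\mu\to\infty$, passing to subsequences when convenient. Positive constants $c,C$ may depend on $p$ and on the sequence. We may assume $\alpha\ge1$, so that $f$, $F$ and $1-F$ are log-concave on the integers. We use Proposition 4.1, whose proof does not depend on the results of Section 3.

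Let counts $Y,Y'$ have means $m,m'$ and dispersions $\delta,\delta'$, and put $e_k=P(Y'>k)-P(Y>k)$. The tail-sum formulas for the first two moments give
$$m'-m=\sum_ke_k,\qquad m'(\delta'-\delta)=\sum_k(2k+1-m-m'-\delta)\,e_k. \tag{1}$$
We also use the standard recurrences
$$a\,[I_{a,b}(u)-I_{a+1,b}(u)]=b\,[I_{a,b+1}(u)-I_{a,b}(u)]=\frac{u^a(1-u)^b}{\mathrm B(a,b)}. \tag{2}$$

### A.1 Auxiliary Lemmas

Write $\Lambda=\operatorname{logit}\Phi$.

**Lemma A.1 (The parent on the logit scale).** Let $x=\mu+d\sqrt v$ with $d=o(\sqrt v)$.

1. If $d\to u\in\mathbb R$, then $(\psi,\sqrt v\,\psi',v\psi'')(x)\to(\Lambda,\Lambda',\Lambda'')(u)$.
2. If $d\to\pm\infty$, then $\psi(x)\sim\pm d^2/2$, $\sqrt v\,\psi'(x)\sim|d|$ and $v\psi''(x)\to\pm1$.
3. For all integers $k$, $|\psi(k)-\psi(x)|\ge c\,\psi'(x)|k-x|$, where $\psi(k)=-\infty$ for $k<0$.

*Proof.* Put $z=x+1$. Then $F(x)=P(W>y_*)$, where $W$ has density $e^{zy-K(z)}g(y)$, as follows.

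- For the Poisson, $g(y)=\exp(-e^y)$, $K(z)=\log\Gamma(z)$ and $y_*=\log\mu$.
- For the negative binomial, $g(y)=(1-e^y)^{\alpha-1}$ on $y<0$, $K(z)=\log\mathrm B(z,\alpha)$ and $y_*=\log q$.

In both cases $F$ is strictly increasing, $g$ is log-concave, and $z_*:=-(\log g)'(y_*)=\mu+O(1)$. For $z=\mu+o(v)$, the digamma and trigamma expansions give
$$K''(z)\sim1/v,\qquad K'(z)-y_*=(1+o(1))(z-\mu)/v+O(1/v).$$

For part 1, the moment generating function of $X=\sqrt v\,(W-K'(z))$ tends to that of a standard normal. The event $E=\{W>y_*\}$ is $\{X>-u+o(1)\}$. Differentiating in $z$,
$$F=P(E),\qquad\sqrt v\,F'=\mathbb E[X;E],\qquad vF''=\mathbb E[X^2-vK'';E].$$
These tend to $\Phi(u)$, $\Phi'(u)$ and $\Phi''(u)$, which proves part 1.

For part 2, let $e^{-\ell(x)}$ be the smaller of $F(x)$ and $1-F(x)$. Then
$$e^{-\ell(x)}=e^{zy_*-K(z)}\int_0^\infty e^{-|z-z_*|y}\,\big[e^{\mp z_*y}g(y_*\mp y)\big]\,dy .$$
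The bracket is nonincreasing, by log-concavity and the choice of $z_*$. The normalized integrand is therefore stochastically smaller than an exponential of rate $|z-z_*|$. Its mean is $O(1/(|d|\sqrt v))$ and its variance is $O(1/(d^2v))$. Hence $\ell'\sim d/\sqrt v$ and $\ell''\sim1/v$.

Integrating $\ell'$ from a large fixed value of $|d|$, where part 1 applies, gives $\ell\sim d^2/2$. Finally, $\pm\psi=\ell+\log(1-e^{-\ell})$. The last term has derivatives $O(e^{-\ell}|\ell'|)$ and $O(e^{-\ell}(\ell'^2+\ell''))$, which are negligible.

For part 3, let $J$ be the interval with endpoints $\mu\pm2(1+|d|)\sqrt v$. Parts 1 and 2 hold along every sequence, so uniformly on $J$,
$$\sqrt v\,\psi'(y)\asymp1+|y-\mu|/\sqrt v .$$
The average of $\psi'$ between $x$ and any point of $J$ is thus at least $c\psi'(x)$. To the right of $J$, the integer increments of $\psi$ exceed those of the convex sequence $-\log(1-F)$. These are already at least $c\psi'(x)$ at the right end of $J$, since $(-\log(1-F))'=F\psi'$. On the left, use the concave sequence $\log F$. ∎

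Let $h$ and $G$ be the density and CDF of $\Xi=(L-s)/\rho$, and put $n=\min(a,b)$. Since $L$ is a difference of independent log-gamma variables,
$$s=\log(a/b)+O(1/n),\qquad \frac1n\le\rho^2\le\frac4n,$$
and, with $\tau=t/\rho$,
$$\chi(t)=e^{-i\tau s}\,\frac{\Gamma(a+i\tau)\,\Gamma(b-i\tau)}{\Gamma(a)\,\Gamma(b)}. \tag{3}$$

**Lemma A.2 (Uniform bounds for the logit-beta law).** Uniformly in $a,b\ge1$:

1. For $t'\ge t\ge1$, $\;c|\chi(t)|\le|\chi'(t)|\le t|\chi(t)|$ and $|\chi(t')|\le e^{-c(t'-t)}|\chi(t)|$.
2. For $t\ge0$, $\;\chi'(t)/\chi(t)=-t+O(\rho t^2)$ and $\chi(t)=\exp(-t^2/2+O(\rho t^3))$.
3. For $j=0,1,2$, $\;|h^{(j)}(\xi)|\le Ce^{-|\xi|/2}$.

*Proof.* The Weierstrass product turns (3) into $\chi(t)=\prod_je^{itc_j}/(1+itc_j)$. Here the $c_j$ list the numbers $1/(\rho(a+l))$ and $-1/(\rho(b+l))$ for $l\ge0$. They satisfy $\sum c_j^2=1$ and $|c_j|\le\min(1,\rho)$. Thus
$$\frac{\chi'(t)}{\chi(t)}=-t\sum_j\frac{c_j^2}{1+itc_j},$$
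which gives part 2 and the upper bound on $|\chi'|$. For $t\ge1$,
$$-\operatorname{Re}\frac{\chi'(t)}{\chi(t)}\ge\frac1\rho\sum_{l\ge0}\frac{\tau}{(n+l)^2+\tau^2}\ge\frac1\rho\arctan\frac{t}{\rho n}\ge\frac1\rho\arctan\frac\rho4\ge c .$$
This completes part 1. For $y=\pm1/2$, the same product gives
$$|\mathbb E\,e^{(y+it)\Xi}|\le C|\chi(2t/3)|\le Ce^{-c|t|}.$$
Fourier inversion of $e^{y\xi}h(\xi)$ gives part 3. ∎

**Lemma A.3 (Three Gaussian facts).** The function $-\log\Phi$ is strictly log-concave. The function $\log(\Lambda'^2\Phi)$ has a positive derivative. Finally, $\Phi(1-\Phi)\ge(\pi/2)\phi^2$.

*Proof.* The ratio $\Phi(u)/\phi(u)=\int_0^\infty e^{uz-z^2/2}dz$ is strictly log-convex. So $\phi/\Phi$ is strictly log-concave, and so is its tail integral $y=-\log\Phi$.

Next,
$$\Lambda'^2\Phi=\Big(\frac{y'}{y}\Big)^2\Big(\frac{y}{2\sinh(y/2)}\Big)^2 .$$
The first factor increases in $u$. The second has a positive derivative, because $y'<0$.

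Enclosing the square $[-|u|,|u|]^2$ in a disk gives $(2\Phi(u)-1)^2\le1-e^{-u^2}$, which is the last claim. ∎

### A.2 Proof of Proposition 3.1

Put $\lambda=\psi'(x)$, $w=1+|s|$ and $\eta=\rho/w$. Since $s=o(v)$, Lemma A.1 and the monotonicity of $\psi$ give $x=\mu+d\sqrt v$ with $d=o(\sqrt v)$. They also give $w\asymp1+d^2\asymp\lambda^2v$, so $\lambda\to0$. We have $\eta\to0$, because $|s|\to\infty$ whenever $n$ stays bounded. Define
$$\xi_k=\frac{k-x}{\sigma},\qquad\zeta_k=\frac{\psi(k)-s}{\rho},\qquad\kappa=\frac{\rho\,\psi''(x)}{\lambda^2}=O(\eta).$$
Then $P(Y_{a,b}\le k)=G(\zeta_k)$. With $m=\mathbb E[Y_{a,b}]$, set
$$A=\frac1\sigma\sum_kh(\zeta_k),\qquad B=\frac1\sigma\sum_k\xi_kh(\zeta_k),\qquad M=\frac{m-x-1/2}{\sigma}.$$

*An exact formula.* By (2), an up-step has $e_k=h(\zeta_k)/(a\rho)$. So (1) becomes
$$m'(\delta'-\delta)=\frac{\sigma^2}{a\rho}\Big[2(B-MA)-\frac{A^2}{a\rho}-\frac{\delta A}{\sigma}\Big]. \tag{4}$$
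For a down-step, replace $a$ by $b$ and negate the first and third terms in the bracket.

By Lemma A.1, $\zeta_k$ has the sign of $\xi_k$ and $|\zeta_k|\ge c|\xi_k|$. Lemma A.2 then gives $\mathbb E[(Y_{a,b}-x)^2]=O(\sigma^2)$. Since $\sigma=O(\sqrt v)$, it follows that $m\sim\mu$ and
$$\delta/\sigma=O(\sigma/v)=O(\lambda\eta)=o(\eta). \tag{5}$$

*The effect of curvature.* Let $A_0,B_0,M_0$ be the corresponding quantities for $\lceil x+\sigma\Xi\rceil$, so that $\xi_k$ replaces $\zeta_k$. In particular,
$$M-M_0=-\frac1\sigma\sum_k[G(\zeta_k)-G(\xi_k)].$$
In all three differences, the terms with $|\xi_k|>\eta^{-1/4}$ contribute $O(\exp(-c\eta^{-1/4}))=o(\eta)$.

For the remaining terms, $|k-x|/\sqrt v=O(\eta^{3/4}\sqrt w)=o(1+|d|)$. By Lemma A.1, $\psi''$ varies by $o(1/v)$ on this range. Uniformly there,
$$\zeta_k=\xi_k+\tfrac12(\kappa+o(\eta))\,\xi_k^2 .$$
Expand $h$ and $G$ to first order. By Lemma A.2, the remainders contribute $O(\eta^2)$, and the resulting Riemann sums differ from their integrals by $o(1)$. Since $\int\xi^2h=1$ and $\int\xi^3h'=-3$,
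$$A=A_0+O(\eta),\quad B=B_0-\tfrac32\kappa+o(\eta),\quad M=M_0-\tfrac12\kappa+o(\eta). \tag{6}$$

*The effect of rounding.* Put $t=2\pi\sigma$. Poisson summation gives
$$A_0=\sum_{l\in\mathbb Z}e^{2\pi ilx}\chi(lt),\qquad B_0=-i\sum_{l\neq0}e^{2\pi ilx}\chi'(lt).$$
The Fourier series of $\lceil z\rceil-z-1/2$, as in Janson (2006, equation 2.6), gives
$$M_0=\sum_{l\ne0}e^{2\pi ilx}\,\frac{\chi(lt)}{ilt}.$$
As $t\to\infty$, Lemma A.2 yields $A_0\to1$, $M_0=o(|\chi'(t)|)=o(1)$ and
$$B_0=2\operatorname{Im}[e^{2\pi ix}\chi'(t)]+o(|\chi'(t)|).$$
With (5) and (6), the bracket in (4) has the stated form, where
$$\Delta=2\kappa+\frac1{a\rho}+o\Big(\eta+\frac1{a\rho}\Big).$$

*The sign of the drift.* It remains to show that $2\kappa+1/(a\rho)$ is positive and of order $\eta+1/(a\rho)$. There are three cases along subsequences.

- If $s\to+\infty$, then $\kappa$ is positive and of order $\eta$, by Lemma A.1.
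- If $s\to-\infty$, then $a=n$ and $1/(a\rho)\asymp\rho$, while $\kappa$ and $\eta$ are $o(\rho)$.
- If $s\to\Lambda(u)$, then $a,b\to\infty$ and $1/(a\rho^2)\to1-\Phi(u)$. Therefore
$$\frac1\rho\Big(2\kappa+\frac1{a\rho}\Big)\to\frac{2\Lambda''}{\Lambda'^2}+1-\Phi=\frac{(\log(\Lambda'^2\Phi))'}{\Lambda'},$$
evaluated at $u$. This is positive by Lemma A.3.

For a down-step the drift is $-2\kappa+1/(b\rho)$. The same cases apply with $s$ negated, since $\Lambda$ is odd. ∎

### A.3 Proof of Theorem 3.1

Fix $\varepsilon\in(0,1)$.

*No earlier failure.* Suppose a sequence of steps fails, with $D\le(1-\varepsilon)2\pi^3v/\log v$. By Proposition 4.1, $D\to\infty$. Also $|s|=O(\log v)$. If $s\to\Lambda(u)$, then Lemmas A.1 and A.3 give
$$\frac{D\sigma^2}{v}\to\frac{\Phi(u)(1-\Phi(u))}{\phi(u)^2}\ge\frac\pi2 .$$
If $|s|\to\infty$, then $D\sigma^2/v\asymp e^{|s|}/|s|\to\infty$. In either case, eventually
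$$t=2\pi\sigma\ge t_*:=\sqrt{(1+\varepsilon)\log v}.$$

If $\rho\le v^{-1/4}$, Lemma A.2 gives
$$|\chi'(t)|\le te^{-c(t-t_*)}|\chi(t_*)|=O\big(t_*\,v^{-(1+\varepsilon)/2}\big).$$
If $\rho>v^{-1/4}$, then $t\ge cv^{1/4}/\sqrt{\log v}$, and $|\chi'(t)|\le Cte^{-ct}$ is smaller still. But $\Delta\ge cv^{-1/2}/\log v$. By Proposition 3.1 the step lowers dispersion, a contradiction.

*A matching failure.* Take $b=\lfloor(1+\varepsilon)\pi^3v/\log v\rfloor$ and $b\le a\le b+\sqrt v$. Uniformly in this range,
$$s\to0,\qquad\rho^2\sim\frac2b,\qquad\lambda^2\sim\frac{8}{\pi v},\qquad t^2\sim\frac{\log v}{1+\varepsilon}.$$
By Lemma A.2, $\chi'(t)=-(1+o(1))\,te^{-t^2/2}$. Its modulus is $v^{-1/(2+2\varepsilon)+o(1)}$, which dominates $\Delta=v^{-1/2+o(1)}$.

Raising $a$ by one raises $s$ by $1/a$, and so raises $x$ by an amount of order $(\log v)/\sqrt v$. Thus $x$ crosses an interval of diverging length in steps of size $o(1)$. Choose $a$ with $\sin2\pi x\le-1/2$. By Proposition 3.1, the up-step strictly raises dispersion, at an order $D\sim(1+\varepsilon)2\pi^3v/\log v$. ∎

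### A.4 Proof of Theorem 3.2

Take $(a,b)=(D,1)$ and put $s_*=\pi^4v/(2\log^2v)$. Proposition 4.1 handles bounded $D$. If $D\to\infty$ and $\log D=O(s_*)$, then
$$s=\log D+O(1),\qquad\rho\to\pi/\sqrt6,\qquad\lambda\sim\sqrt{2s/v}.$$
So Proposition 3.1 applies, with $\Delta\asymp1/s$. At $t=2\pi\sigma$ we have $\tau=2\pi/\lambda$, and
$$|\Gamma(1-i\tau)|=\sqrt{\frac{\pi\tau}{\sinh\pi\tau}}=e^{-(1+o(1))\pi\tau/2},\qquad\frac{\pi\tau}2\sim\sqrt{\frac{s_*}{s}}\,\log v. \tag{7}$$

*No earlier failure.* By (3) and Lemma A.2, $|\chi'(t)|\le t|\Gamma(1-i\tau)|$. If $s\le(1-\varepsilon)s_*$, then (7) makes this $o(1/v)=o(\Delta)$. The step therefore lowers dispersion.

*A matching failure.* Let $x_1=\psi^{-1}((1+\varepsilon)s_*)$, and consider the orders $D$ for which $x\in[x_1,x_1+2]$. For these, $s\sim(1+\varepsilon)s_*$, and consecutive values of $x$ differ by $O(1/(D\lambda))=o(1)$.

The factors indexed by $a+l$ in the product for $\chi$ multiply to $1+O(\tau^2/D)$, with logarithmic derivative $O(\tau/D)$. Writing $\gamma$ for Euler's constant, we get
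$$\chi'(t)=-(1+o(1))\,\frac{i\log\tau}{\rho}\,e^{-i\gamma\tau}\,\Gamma(1-i\tau).$$
Over this range $\lambda$ changes by $O(1/v)$, so $\tau$ changes by $O((\log v)^2/v)$. Hence $\chi'(t)$ is constant up to a factor $1+o(1)$, while $e^{2\pi ix}$ travels around the circle. Some $D$ therefore satisfies
$$\operatorname{Im}[e^{2\pi ix}\chi'(t)]\ge\tfrac12|\chi'(t)|=v^{-1/\sqrt{1+\varepsilon}+o(1)} .$$
This dominates $\Delta=v^{-1+o(1)}$, so dispersion strictly increases.

For the minimum, $s$ is negated and $\chi$ is conjugated. The same argument applies with the down-step form of Proposition 3.1. ∎

### A.5 Proof of Theorem 3.3

Let $D=2n-1$, $Y=Y_{n,n}$ and $Y'=Y_{n+1,n+1}$. Define
$$y_j=2F(k_0+j)-1,\qquad g_j=(1-y_j^2)^n,\qquad z=\frac{m+m'+\delta-1}{2}-k_0 .$$
Applying (2) twice gives
$$I_{n+1,n+1}(u)-I_{n,n}(u)=\frac{(2u-1)\,u^n(1-u)^n}{n\,\mathrm B(n,n)}.$$
By (1), $\delta-\delta'$ is therefore a positive multiple of
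$$S=\sum_j(j-z)\,y_j\,g_j .$$

Put $\theta=-y_0\sqrt{\pi v/2}$. Lemma A.1 and the choice of $k_0$ give $k_0=\mu+o(\sqrt v)$, $|\theta|\le1/2+o(1)$, and
$$y_j=\sqrt{2/(\pi v)}\,\big(j-\theta+o(|j|)\big)\quad\text{for }j=o(\sqrt v). \tag{8}$$
They also give $|y_j|\le C(1+|j|)/\sqrt v$ for all $j$. The sequence $g_j$ is log-concave, because $F(1-F)$ is.

We can write $P(Y\le k_0+j)=1/2+\beta_n(y_j)$, where
$$\beta_n(y)=C_n\int_0^y(1-u^2)^{n-1}du,\qquad C_n\sim\sqrt{n/\pi}.$$
For $u\le1/2$, the binomial formula gives $I_{n,n}(u)\le(4u(1-u))^n$. Hence, for $j\ge1$,
$$P(Y>k_0+j)\le g_j,\qquad P(Y\le k_0-j)\le g_{-j}. \tag{9}$$
The same bounds hold for $Y'$.

*No failure when $n=O(v)$.* Proposition 4.1 handles bounded $n$, so let $n\to\infty$. Here put $\sigma^2=\pi v/(4n)$, and pass to a subsequence with $\theta\to\theta_0$ and $\sigma\to\sigma_0\in(0,\infty]$. For $j=O(\sigma)$, (8) gives
$$g_j=e^{-(j-\theta)^2/(2\sigma^2)}+o(1),\qquad P(Y\le k_0+j)=\Phi\Big(\frac{j-\theta}\sigma\Big)+o(1),$$
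and likewise for $Y'$. Log-concavity then gives $g_j\le Ce^{-c|j|/\sigma}$ for all $j$. With (9), this justifies dominated convergence below and shows that $\delta=O(\sigma^2/v)\to0$.

If $\sigma_0=\infty$, then $z/\sigma\to0$ and
$$\sqrt{\pi v/2}\;S/\sigma^3\to\int\xi^2e^{-\xi^2/2}d\xi>0 .$$

If $\sigma_0<\infty$, then $z\to z_0=\mathbb E\lceil\theta_0+\sigma_0U\rceil-1/2$, with $U$ standard normal. This limit increases with $\theta_0$, and by symmetry it equals $\theta_0$ at $\theta_0=0,\pm1/2$. So $z_0$ and $\theta_0$ lie together in $[0,1/2]$ or in $[-1/2,0]$. Consequently
$$\sqrt{\pi v/2}\;S\to\sum_j(j-z_0)(j-\theta_0)\,e^{-(j-\theta_0)^2/(2\sigma_0^2)}>0,$$
since every term is nonnegative and those with $j\neq0$ are positive.

*An expansion when $n/v\to\infty$.* Let $Q=g_1+g_{-1}$. By (8), $Q\to0$ and $g_{\pm2}/g_{\pm1}\to0$. Log-concavity gives $\sum_{j\ne0}j^2g_j=O(Q)$.

Write $\beta=\beta_n(y_0)$ and $\bar\beta=(\beta_n(y_0)+\beta_{n+1}(y_0))/2$. By (9),
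$$m=k_0+\tfrac12-\beta+O(Q),\qquad\mathrm{Var}(Y)=\tfrac14-\beta^2+O(Q),$$
and similarly for $m'$. Hence
$$z=-\bar\beta+\frac{1/4-\beta^2}{2m}+O(Q).$$
Since $|z|\le1/2+o(1)$, the terms of $S$ with $j\ne0$ have a positive sum of order $Q/\sqrt v$. The error $O(Q)|y_0|g_0$ in the remaining term is negligible beside this, because $|y_0|g_0\le n^{-1/2}=o(v^{-1/2})$. Thus
$$S=y_0g_0\Big[\bar\beta-\frac{1/4-\beta^2}{2m}\Big]+R,\qquad 0<R\asymp\frac{Q}{\sqrt v}. \tag{10}$$

If $y_0\le0$, the first term is nonnegative and $S>0$. A failure therefore requires $y_0>0$ and $\bar\beta\le1/(8m)$, which forces $\sqrt n\,y_0\to0$.

Whenever $y_0>0$ and $\sqrt n\,y_0\to0$, we have $\theta\to0$, $g_0\to1$, $\bar\beta\sim y_0\sqrt{n/\pi}$ and $Q=\exp(-(2+o(1))n/(\pi v))$. Writing $n=\nu\pi v\log v$, equation (10) becomes
$$\sqrt v\,S=\frac{T\,\big[(1+o(1))\,T\sqrt\nu-1+o(1)\big]}{64\,\mu^2\sqrt{\log v}}+v^{-(2+o(1))\nu}. \tag{11}$$

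*Necessary conditions for failure.* If $S\le0$, then $T>0$, and (11) gives $T\sqrt\nu\le1+o(1)$. Since $\nu\log v\to\infty$, we get $T/\sqrt{\log v}\to0$, so the first term of (11) is $o(v^{-2})$. The second term is no larger in size, so $\nu\ge1-o(1)$. It follows that $T\le1+o(1)$. This proves parts 1 and 3.

*Constructing failures.* If $0<T\le1-\varepsilon$, choose $n$ with $\sqrt\nu\sim(1-\varepsilon/2)/T$. Then $\sqrt n\,y_0=O(1/\mu)$, and eventually $\nu\ge1+\varepsilon$. The first term of (11) is at most $-cv^{-2}(\nu\log v)^{-1/2}$, which dominates the second. So $S<0$, proving part 2.

If $T$ stays in a compact subset of $(0,1)$, take instead $\nu\to1+\varepsilon'$ for any sufficiently small $\varepsilon'>0$. Again (11) is negative. With part 3, this gives $H_{\rm med}\sim2\pi v\log v$. ∎

## B Proofs for Section 4

### B.1 Auxiliary Lemmas

We use the cut criterion of Karlin and Novikoff (1963). If $Y'$ and $Y$ have equal means, and $P(Y'\le y)-P(Y\le y)$ changes sign at most once, from negative to positive, then $Y'\le_{\rm cx}Y$. If the laws differ and have finite variance, the variance inequality is strict, because
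$$\mathrm{Var}(Y)-\mathrm{Var}(Y')=2\int\big[\mathbb E(Y-y)_+-\mathbb E(Y'-y)_+\big]\,dy.$$

**Lemma B.1 (One crossing per step).** Let $F_\theta$ be CDFs with finite variance and common support $\mathbb N_0$ or $\mathbb R$, strictly decreasing in $\theta$ on that support. Suppose that, for $\theta<\theta'$, both
$$\frac{\log F_{\theta'}(y)}{\log F_\theta(y)}\qquad\text{and}\qquad\frac{\log(1-F_{\theta'}(y))}{\log(1-F_\theta(y))} \tag{12}$$
are strictly increasing on the support. If a step is combined with a change of $\theta$ that preserves the mean, then the new order statistic is smaller in convex order and has strictly smaller variance.

*Proof.* Define $c(u)>1$ by $I_{a+1,b}(u)=I_{a,b}(u^{c(u)})$. We claim that $c(u)$ is nonincreasing. For a constant $c>1$, consider
$$J(w)=I_{a,b}(e^{-cw})-I_{a+1,b}(e^{-w}).$$
It vanishes at $0$ and $\infty$ and has the sign of $c(e^{-w})-c$. The sign of $-J'(w)$ is that of
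$$\text{const}+(a+1-ac)\,w+(b-1)\log\frac{1-e^{-cw}}{1-e^{-w}} .$$
This function is convex, since its second derivative is
$$\frac{b-1}{4}\Big[\frac1{\sinh^2(w/2)}-\frac{c^2}{\sinh^2(cw/2)}\Big]\ge0 .$$
So $J'$ cannot take the signs $+,-,+$ in that order. Hence $J$ cannot be positive at one point and negative at a later one. As $c>1$ was arbitrary, the claim follows.

Now let $Y'$ have indices $(a+1,b)$ and parameter $\theta$, and let $Y$ have indices $(a,b)$ and parameter $\theta'$. Equal means force $\theta<\theta'$. The difference $P(Y'\le y)-P(Y\le y)$ has the sign of
$$\frac{\log F_{\theta'}(y)}{\log F_\theta(y)}-c(F_\theta(y)),$$
which is strictly increasing. The laws therefore differ, and the cut criterion applies.

For a down-step, use $P(Y_{a,b}>y)=I_{b,a}(1-F(y))$ and define $c$ with $a$ and $b$ exchanged. Now $Y'$ has the larger parameter $\theta'$, and the difference of CDFs has the sign of
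$$c(1-F_{\theta'}(y))\,\frac{\log(1-F_{\theta'}(y))}{\log(1-F_\theta(y))}-1 .$$
This is again strictly increasing. ∎

**Lemma B.2 (Both count parents qualify).** The ratios (12) are strictly increasing for the Poisson with $\theta=\mu$, and for the negative binomial with $\theta=\alpha>0$ and fixed $p$.

*Proof.* For a parent draw $Z$, put
$$x_j=\frac{f(j)}{P(Z<j)}\ \ (j\ge1),\qquad y_j=\frac{f(j)}{P(Z\ge j)},\qquad z_j=\frac{f(j)}{P(Z>j)} .$$
Then
$$-\log F(k)=\sum_{j>k}\log(1+x_j),$$
$$-\log(1-F(k))=\sum_{j\le k}-\log(1-y_j)=\sum_{j\le k}\log(1+z_j).$$
If the ratio of two positive sequences is strictly increasing, so are the ratios of their partial sums and of their tail sums. It thus suffices to show that the logarithmic $\theta$-derivative of each summand is strictly increasing in $j$. We use
$$\partial_\theta\log|\log(1+x)|=\omega(x)\,\partial_\theta\log|x|,\qquad\omega(x)=\frac{x}{(1+x)\log(1+x)},$$
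where $\omega$ is positive and decreasing on $(-1,\infty)$.

For $j\ge1$, the incomplete gamma and beta integrals give
$$\frac1{x_j}=j\int_{u>0}e^{ju-\theta g(u)}\,\Pi(du),\qquad\frac1{y_j}=j\int_{u<0}e^{ju-\theta g(u)}\,\Pi(du).$$
For the Poisson, $g(u)=e^u-1$ and $\Pi(du)=du$. For the negative binomial, $g(u)=-\log((1-qe^u)/p)$ and $\Pi(du)=du/(1-qe^u)$ on $u<-\log q$.

In both cases $g$ is strictly increasing with $g(0)=0$. The derivatives $\partial_\theta\log x_j$ and $\partial_\theta\log y_j$ are the means of $g$ under the two normalized integrands. So the first is positive, the second is negative, and both strictly increase with $j$. This extends to $y_0$, since $\partial_\theta\log y_0=g(-\infty)$.

The PMF is log-concave or decreasing, so $F$ is log-concave and $x_j$ is nonincreasing. Therefore $\omega(x_j)\,\partial_\theta\log x_j$ is strictly increasing. This settles the first ratio.

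For the second ratio there are two cases.

- If $\alpha\le1$, the PMF is log-convex and $y_j$ is nonincreasing. Then $\omega(-y_j)$ is positive and nonincreasing, so its product with $\partial_\theta\log y_j$ is strictly increasing.
- For the Poisson, or if $\alpha\ge1$, the PMF is log-concave and $z_j$ is nondecreasing. Since $z_j=y_{j+1}f(j)/f(j+1)$, the derivative $\partial_\theta\log z_j$ equals $\partial_\theta\log y_{j+1}$ minus $1/\mu$ or $1/(\alpha+j)$, respectively. It is negative and strictly increasing, and so is its product with the nonincreasing factor $\omega(z_j)$. ∎

### B.2 Proof of Proposition 4.1

The limit is that of Lederman and Schein (2025, Propositions 3.1 and 4.1). To verify it directly, note that $(Y_{a,b}-\mu)/\sqrt v$ converges in law to $U_{a,b}$ by the central limit theorem. Its fourth moment is bounded, since $|Y_{a,b}-\mu|\le\sum_d|Z_d-\mu|$. Hence its first two moments converge.

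For the family $F_\theta(y)=\Phi(y-\theta)$, both ratios in (12) are strictly increasing, because $-\log\Phi$ is strictly log-concave (Lemma A.3). Shifting $\theta$ matches means without changing variances. Lemma B.1 therefore shows that each step strictly lowers $\mathrm{Var}(U_{a,b})$. ∎

### B.3 Proof of Theorem 4.1

Sufficiency and strictness follow by applying Lemmas B.1 and B.2 one step at a time.

Suppose $b'<b$. As $k\to\infty$, $\log P(Y_{a,b}>k)$ is asymptotic to $-bk\log k$ for the Poisson and to $bk\log q$ for the negative binomial, whatever the parent mean. Hence $\mathbb E(Y_{a',b'}[m]-k)_+>\mathbb E(Y_{a,b}[m]-k)_+$ for large $k$, and the ordering fails.

Suppose $a'<a$ and the ordering holds for every $m$. Let $m\to\infty$, so that both parent means are asymptotic to $m$. The convergence in Section B.2 gives
$$U_{a',b'}-\mathbb E[U_{a',b'}]\le_{\rm cx}U_{a,b}-\mathbb E[U_{a,b}].$$
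But $\log P(U_{a,b}<-y)\sim-ay^2/2$ as $y\to\infty$, so the left side has the heavier lower tail. The convex function $u\mapsto(-y-u)_+$ gives a contradiction for large $y$. ∎
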